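# Guided Flow Matching for Time-Dependent PDEs with Few Snapshots: Sharp Limits of Local Physics Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative solvers for time-dependent PDEs often store only the initial and final states and steer sampling with a finite-difference residual. The guarantees of Zhang and Zhao for guided flow matching are polynomial in the accuracy when the guidance loss has fixed smoothness and Polyak–Łojasiewicz constants. We determine how small the ratio $\kappa$ of these constants can be when the loss must encode the dynamics to accuracy $\varepsilon$. For the heat and two-dimensional Navier–Stokes equations, with data of smoothness $s$ and $m+1$ stored snapshots, every consistent local loss has
$$\kappa\ge \frac cm\exp\big(c\,\varepsilon^{-2/(s(2m-1))}\big).$$
The loss may be nonlinear, spatially varying or learned. For the heat equation, we construct residuals that attain this power of $\varepsilon$ for every $m$. We also prove that $\Theta(\log^2(1/\varepsilon))$ snapshots are necessary and sufficient for $\kappa$ to be polynomial.

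## 1 Introduction

Recovering the solution of a partial differential equation (PDE) from a few measurements requires further information. Guided generative solvers obtain it from a learned distribution of solutions and from a loss that penalizes violations of the equation.

FM4PDE (Zhang and Zhao, 2026) gives this approach a convergence theory. Its theorems assume that the guidance loss is $L$-smooth and satisfies a Polyak–Łojasiewicz (PL) inequality with constant $\mu$. Smoothness limits the guidance step, and $\mu$ determines the progress per step. The cost therefore depends on the condition number $\kappa=L/\mu$.

For two-dimensional evolution equations, FM4PDE stores only the initial and final fields, which its authors identify as a limitation. Its Navier–Stokes guidance uses a structural identity in place of the dynamics. We ask whether a better finite-difference residual could encode the dynamics with a polynomial condition number and, if not, how many intermediate snapshots are needed.

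### 1.1 Related Works

**Generative Models for PDE Solving.** DiffusionPDE (Huang et al., 2024) also represents evolutions by their endpoints. Sawhney et al. (2025) replace final-time Navier–Stokes prediction by one-step prediction to obtain a meaningful residual. Our results quantify the obstruction behind this choice.

**Conditioning of Physics-Informed Losses.** Krishnapriyan et al. (2021), De Ryck et al. (2024), Rathore et al. (2024) and Tepakbong et al. (2026) study polynomial ill-conditioning of a *given* residual loss. Our bounds hold for all consistent local losses, and they are exponential. Wang et al. (2024) use the nonlocality of the heat kernel to show that a residual on a bounded region need not control the error of a Cauchy problem. Here the residual covers the whole domain, and the gaps are in time. We are not aware of earlier lower bounds relating the PL constant to the number of snapshots.

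**Approximation Theory.** Our gluing argument is related to the domain-of-dependence argument of Courant, Friedrichs and Lewy (1928) and to cut-and-paste bounds for locally checkable proofs (Göös and Suomela, 2016). Lemma 6 uses the logarithmic averaging of Newman (1964), and it solves a moment problem in the manner of Fattorini and Russell (1971). Reciprocal Taylor approximations of $e^{-t}$ appear in Cody, Meinardus and Varga (1969). The construction in Theorem 7(b) adapts known methods: continuous Galerkin time stepping (Aziz and Monk, 1989) and geometric time meshes (Schötzau and Schwab, 2000).

### 1.2 Contributions

(i) **Exponential lower bound.** With endpoints only, every consistent local loss has $\kappa\ge c\exp(c\varepsilon^{-2/s})$ (Theorem 4). For linear residuals, the deterministic, stochastic and hybrid samplers can all need exponentially many steps to correct a biased model (Corollary 5).

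(ii) **Sharp exponent for every number of snapshots.** For the heat equation with $m+1$ optimally placed snapshots, $m$ fixed, and $h=\varepsilon^2$ up to rounding, the best $\log\kappa$ is $\varepsilon^{-2/(s(2m-1))}$ up to logarithmic factors (Theorem 4). One intermediate snapshot thus reduces $\log\kappa$ to roughly its cube root.

(iii) **Threshold for polynomial conditioning.** Order $\log^2(1/\varepsilon)$ snapshots are necessary, and for the heat equation they suffice (Theorem 7). With equal spacing, at least $c\varepsilon^{-2/s}/\log(1/\varepsilon)$ are needed.

### 1.3 Paper Organization

Section 2 describes the samplers and the snapshot model. Section 3 states the assumptions and proves the bounds. Section 4 discusses their scope, and Section 5 concludes. Appendix A gives a lower bound without the consistency assumption.

## 2 Methodology

### 2.1 Preliminaries: Guided Flow Matching

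Let $V_t$ be a velocity field, $\mathcal L$ a guidance loss and $0=t_0<\dots<t_N=1$ a sampling grid. FM4PDE starts from a centered Gaussian $x^{(0)}$. Its deterministic step, without gradient clipping, is
$$\tilde x=x^{(k)}+(t_{k+1}-t_k)V_{t_k}(x^{(k)}),\qquad x^{(k+1)}=\tilde x-\zeta_k\nabla_{x^{(k)}}\mathcal L(\tilde x).\tag{1}$$
Its stochastic step uses fresh Gaussian noise $\xi_k$:
$$\hat x=x^{(k)}+(1-t_k)V_{t_k}(x^{(k)}),\qquad x^{(k+1)}=(1-t_{k+1})\xi_k+t_{k+1}\hat x-\zeta_k\nabla_{x^{(k)}}\mathcal L(\hat x).\tag{2}$$

### 2.2 Representing Evolutions by Snapshots

On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, consider the heat equation $\partial_\tau u=\Delta u$ and the Navier–Stokes vorticity equation with time rescaled by the viscosity,
$$\partial_\tau u+\nu^{-1}(\nabla^\perp\Delta^{-1}u)\cdot\nabla u=\Delta u.$$
For data depending only on the first coordinate $y_1$, the advection term vanishes and the two solutions coincide. Our lower bounds use only such data, so they hold for both equations.

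Fix $s\ge2$ and a horizon $\mathcal T>0$. The data class $\mathcal A$ consists of the real, mean-zero functions with
$$\|a\|_s:=\sum_{k\ne0}|k|^s|\hat a_k|\le1.$$
This class lies in a ball of $H^s$, and of $C^s$ for integer $s$. The lower bounds therefore apply to those classes too.

Let $\Omega_h$ be a periodic grid of spacing $h$ with at least three points per side, and let $\|\cdot\|_h$ be the root mean square on it. Choose times $0=\tau_0<\dots<\tau_m=\mathcal T$. A *state* is a tuple of grid functions $x=(x_0,\dots,x_m)$, with $\|x\|^2=\sum_j\|x_j\|_h^2$. This normalization does not affect $\kappa$. The *true state* with datum $a$ is $X(a)=(u(\tau_j)|_{\Omega_h})_{j=0}^m$. The endpoint representation is the case $m=1$.

For the lower bounds it suffices to consider the forward problem in which every sensor reads zero:
$$\mathcal L(x)=\zeta_{\rm obs}\|\mathcal Px_0\|_h^2+\mathcal L_{\rm pde}(x).$$
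Here $\zeta_{\rm obs}>0$, and $\mathcal P$ multiplies by the indicator of an arbitrary sensor set.

## 3 Theoretical Analysis

Write $\Lambda=\log(1/\varepsilon)$. Positive constants $c,C$ depend only on $s$, $\mathcal T$ and parameters declared fixed. We take $\varepsilon$ small in terms of the same quantities. No constant depends on the mesh, the sensors or the snapshot times.

### 3.1 Assumptions

We call $\mathcal L$ **$\varepsilon$-accurate with range $\rho$** if the following hold.

**(A1) Locality.** $\mathcal L_{\rm pde}=\sum_{z\in\Omega_h}\ell_z$, where $\ell_z\ge0$ depends only on values, in any of the snapshots, within distance $\rho$ of $z$.

**(A2) Smoothness and PL.** $\mathcal L$ has a zero, its gradient is $L$-Lipschitz, and $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ with $\mu>0$.

**(A3) Consistency.** $\mathcal L_{\rm pde}(X(a))\le\mu\varepsilon^2$ for all $a\in\mathcal A$.

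**(A4) No creation of energy.** Every zero of $\mathcal L$ satisfies $\|x_m\|_h\le\|x_0\|_h+\varepsilon$.

Condition (A2) is the loss assumption of Zhang and Zhao. It implies the quadratic growth bound (Karimi et al., 2016, Theorem 2 and its proof)
$$\mathcal L(x)\ge\frac\mu2\operatorname{dist}\big(x,\{\mathcal L=0\}\big)^2.\tag{3}$$
Condition (A3) relaxes the requirement that true solutions have zero residual. It allows the loss level at which (3) certifies distance $\sqrt2\,\varepsilon$. Condition (A4) excludes losses that ignore the dynamics, and it is much weaker than requiring zeros to approximate solutions.

By (A4), $\mathcal L$ is not identically zero. Since $\|\nabla\mathcal L\|^2\le2L\mathcal L$, it follows that $\kappa\ge1$.

### 3.2 Two General Lemmas

The lower bounds rest on a false state that looks true on every stencil. For $0\le j_*<m$ and $\beta>0$, define the *jump state* $J$ by
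$$J_j(y)=\beta\,\mathbf 1_{\{j>j_*\}}\,e^{-\tau_j}\cos y_1.$$
In this state, a wave appears from nothing between two snapshots.

**Lemma 1 (Gluing).** *Let $\mathcal L$ be $\varepsilon$-accurate with range $\rho$. Let $S_1,\dots,S_P\subset\Omega_h$ be sets such that every stencil in (A1) lies in one of them, and put $\beta=8e^{\mathcal T}\sqrt P\,\varepsilon$. Suppose that for each $l$, some $a_l\in\mathcal A$ satisfies*
$$|X(a_l)_j-J_j|\le\beta\eta\quad\text{on }S_l,\qquad 0\le j\le m.$$
*Then*
$$\mathcal L(J)\le4PmL\beta^2\eta^2,\qquad \kappa\ge\frac{e^{-2\mathcal T}}{64Pm\eta^2}.$$

*Proof.* We have $J_0=0$ and $\|J_m\|_h=\beta e^{-\mathcal T}/\sqrt2\ge5\sqrt P\varepsilon$. By (A4), every zero $x$ satisfies
$$\|J_m\|_h\le\|J_m-x_m\|_h+\|x_0\|_h+\varepsilon\le\sqrt2\|J-x\|+\varepsilon.$$
Hence $\|J-x\|^2\ge8P\varepsilon^2$, and (3) gives
$$\mathcal L(J)\ge4P\mu\varepsilon^2.\tag{4}$$

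Put $f=\mathcal L_{\rm pde}$. Since the observation loss is convex,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac L2\|x'-x\|^2.$$
Minimizing the right side and using $f\ge0$ gives $\|\nabla f\|^2\le2Lf$. Therefore $f(x')\le2f(x)+L\|x'-x\|^2$.

Let $\tilde x^l$ equal $J$ on $S_l$ and $X(a_l)$ elsewhere. Each term $\ell_z(J)$ occurs in some $f(\tilde x^l)$, and all terms are nonnegative. By (A3),
$$\mathcal L(J)=f(J)\le\sum_lf(\tilde x^l)\le2P\mu\varepsilon^2+PL(m+1)\beta^2\eta^2.$$
By (4), the first term on the right is at most $\mathcal L(J)/2$. This proves the first claim. Combining it with (4) proves the second. ∎

The constructions use the following criterion.

**Lemma 2 (Linear Residuals).** *Let $\mathcal R$ map states linearly to a Euclidean space of dimension $m|\Omega_h|$, and suppose*
$$\|x\|^2\le\Gamma^2\big(\zeta_{\rm obs}\|x_0\|_h^2+\|\mathcal Rx\|^2\big).$$
*For any sensors and readings $a$, the loss $\zeta_{\rm obs}\|\mathcal P(x_0-a)\|_h^2+\|\mathcal Rx\|^2$ satisfies (A2) with $\mu=2/\Gamma^2$ and $L=2(\zeta_{\rm obs}+\|\mathcal R\|^2)$. If (A3) holds and $a\in\mathcal A$ is observed on all of $\Omega_h$, then*
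$$\|x-X(a)\|\le\Gamma\sqrt{\mathcal L(x)}+\sqrt2\,\varepsilon.\tag{5}$$

*Proof.* The map $Mx=(\sqrt{\zeta_{\rm obs}}\,x_0,\mathcal Rx)$ is square, and $\|M^{-1}\|\le\Gamma$. The loss has the form $\|\Pi(Mx-b)\|^2$ for an orthogonal projection $\Pi$, so it has a zero. Its gradient $2M^*\Pi(Mx-b)$ is $2\|M\|^2$-Lipschitz and has norm at least $2\sqrt{\mathcal L}/\Gamma$. Under full observation, $\|M(x-X(a))\|\le\sqrt{\mathcal L(x)}+\sqrt\mu\,\varepsilon$, which gives (5). ∎

### 3.3 Few-Snapshot Analysis

We first construct a stable polynomial relation between two widely separated times. Let $T_n(t)=\sum_{k\le n}t^k/k!$, so that $e^{-t}T_n(t)=\Pr(\mathrm{Poisson}(t)\le n)$.

**Lemma 3 (Bridging a Time Gap).** *Suppose $n\ge1$, $R\ge\max\{8,2\sqrt n\}$ and $\delta:=Re^{-2n/R}\le1$. There are real polynomials $p,q$ of degree at most $2n$ such that, for all $t\ge0$,*
$$|q(t)e^{-t}-p(t)e^{-t/R^2}|\le12\delta,\qquad |p(t)|e^{-t/R^2}\le2,$$
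$$\max\{1,|p(t)|\}\le q(t)\le Cn^2(1+nt)^{2n}.$$

*Proof.* The Laguerre polynomials $\mathsf L_k(t)=\sum_j\binom kj(-t)^j/j!$ satisfy, for $t\ge0$ and $|z|<1$ (Szegő, 1975, §§5.1 and 7.21),
$$|\mathsf L_k(2t)|e^{-t}\le1,\qquad(1-z)\sum_{k\ge0}z^k\mathsf L_k(2t)e^{-t}=e^{-t(1+z)/(1-z)}.$$
Take $z=(R-1)/(R+1)\le e^{-2/R}$, and define
$$p(t)=(1-z)\sum_{k\le n}z^k\mathsf L_k(2t/R^2),\qquad g(t)=(1+z)\sum_{k\le n}(-z)^k\mathsf L_k(t),\qquad q=g^2+8\delta T_n.$$
Summing the tails of the two series gives
$$|p(t)e^{-t/R^2}-e^{-t/R}|\le\delta,\qquad|g(t)e^{-t/2}-e^{-t/(2R)}|\le\delta.$$
Thus $|g(t)^2e^{-t}-e^{-t/R}|\le3\delta$, and the first two claims follow. The upper bound on $q$ follows from $|\mathsf L_k(t)|\le T_n(nt)\le(1+nt)^n$ for $k\le n$.

It remains to bound $q$ from below. For $t\le n/2$, Markov's inequality gives $e^{-t}T_n(t)\ge1/2$. Hence
$$q(t)e^{-t}\ge e^{-t/R}+\delta\ge|p(t)|e^{-t/R^2},$$
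which implies $q\ge\max\{1,|p|\}$.

For $t\ge n/2$, use $\max\{1,|p(t)|\}\le T_n(2nt/R^2)\le T_n(t/2)$. The ratio $T_n(t/2)/T_n(t)$ is nonincreasing because $v\mapsto\log T_n(e^v)$ is convex. At $t=n/2$ it is at most $2e^{-n/4}\le8\delta$. So $T_n(t/2)\le8\delta T_n(t)\le q(t)$. ∎

**Theorem 4 (Sharp Exponent).**

*(a) For either equation, any $m\ge1$ and any snapshot times, every $\varepsilon$-accurate loss with range $\rho\le\varepsilon^{1/s}$ satisfies*
$$\kappa\ge\frac cm\exp\big(c\,\varepsilon^{-2/(s(2m-1))}\big).$$
*For equally spaced snapshots, $\kappa\ge\frac cm\exp(c\,\varepsilon^{-2/s}/m)$.*

*(b) Consider the heat equation, fix $m$, and let $h\le\varepsilon^2$. There are snapshot times and a linear residual such that, for every sensor set, the loss is $\varepsilon$-accurate with range $\varepsilon^{1/s}$ and*
$$\log\kappa\le C\,\varepsilon^{-2/(s(2m-1))}\log(1/\varepsilon)\log(1/h).$$

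*Proof of (a).* We use fine stripes. Inside a blank stripe the solution is nearly zero at early times, and at late times the stripes have averaged out.

Fix a smooth real $2\pi$-periodic function $g$ with mean one that vanishes on $[-3,3]$. Take $P=2$ in Lemma 1. For an integer $K\ge2$ and $\theta\in\{0,\pi\}$, set
$$a_\theta=\beta g(Ky_1+\theta)\cos y_1,\qquad S_\theta=\{y\in\Omega_h:\operatorname{dist}(Ky_1+\theta,2\pi\mathbb Z)\le2\}.$$
The frequencies of $a_\theta$ are $lK\pm1$, so it has mean zero and $\|a_\theta\|_s\le C\varepsilon K^s$. Choose $K_0=c_0\varepsilon^{-1/s}$, with $c_0\le2/5$ so small that $a_\theta\in\mathcal A$ whenever $K\le K_0$. For such $K$ we have $\pi/2+K\rho<2$, so every stencil lies in $S_0$ or $S_\pi$.

The datum $a_\theta$ vanishes within distance $1/K$ of $S_\theta$. The Gaussian tail bound and the Fourier expansion give, respectively,
$$|u(\tau,y)|\le C\beta e^{-1/(4K^2\tau)}\ \text{ on }S_\theta,\qquad|u(\tau,y)-\beta e^{-\tau}\cos y_1|\le C\beta e^{-K^2\tau/4}.\tag{6}$$

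We next find a suitable gap between snapshots. Put
$$Q=(\mathcal TK_0^2)^{1/(2m-1)}\ge c\,\varepsilon^{-2/(s(2m-1))}.$$
We may assume $Q\ge\max\{1,4\mathcal T\}$, since otherwise the claim follows from $\kappa\ge1$. Let $j_*+1$ be the least $j\ge1$ with $K_0^2\tau_j\ge Q^{2j-1}$. It exists because $j=m$ gives equality. Then $K_*=K_0Q^{-j_*}$ satisfies
$$K_*^2\tau_{j_*}\le1/Q,\qquad K_*^2\tau_{j_*+1}\ge Q,\qquad2\le K_*\le K_0.$$
With $K=\lfloor K_*\rfloor\ge K_*/2$, the bounds (6) verify the hypothesis of Lemma 1 with
$$\eta=Ce^{-Q/16}.\tag{7}$$
This proves the first bound. For equal spacing, use $j_*=0$, $K_*=K_0$ and $Q=K_0^2\mathcal T/m$ instead.

*Proof of (b).* For a large constant $C_1$, set
$$n=\Big\lceil\big(C_1\varepsilon^{-2/s}\Lambda^{2m-2}\big)^{1/(2m-1)}\Big\rceil,\qquad R=\frac n{2\Lambda},\qquad\tau_j=\mathcal TR^{-2(m-j)}\quad(j\ge1).$$
Then $s\le n\le C/\varepsilon$, and Lemma 3 applies with $\delta=R\varepsilon^4\le C\varepsilon^3$. Put $p_1=1$ and $q_1(\lambda)=T_n(\tau_1\lambda)$. For $j\ge2$, put $p_j(\lambda)=p(\tau_j\lambda)$ and $q_j(\lambda)=q(\tau_j\lambda)$. With the five-point Laplacian $\Delta_h$, define
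$$(\mathcal Rx)_j=q_j(-\Delta_h)x_j-p_j(-\Delta_h)x_{j-1},\qquad1\le j\le m.$$
Its range is at most $2nh\le\varepsilon^{1/s}$.

Since $q_j\ge\max\{1,|p_j|\}$, we have $\|x_j\|_h\le\|x_{j-1}\|_h+\|(\mathcal Rx)_j\|_h$. This gives (A4). It also shows that Lemma 2 applies with $\zeta_{\rm obs}=1$ and $\Gamma=m+1$.

For consistency, let $\lambda=|k|^2$ and let $\lambda_h$ be the symbol of $-\Delta_h$ at $k$. Then
$$0\le\lambda_h\le8h^{-2},\qquad0\le\lambda-\lambda_h\le\min\{\lambda,h^2\lambda^2\}.\tag{8}$$
On the true solution, the $j$th residual multiplies $\hat a_k$ by
$$E_j(k)=q_j(\lambda_h)e^{-\tau_j\lambda}-p_j(\lambda_h)e^{-\tau_{j-1}\lambda}.$$
If $\lambda$ is replaced by $\lambda_h$, both terms are bounded by an absolute constant. This replacement therefore changes $E_j$ by at most $C\min\{1,h^2\lambda^2\}\le Ch\lambda$. For $j=1$, use
$$0\le1-e^{-t}T_n(t)\le\min\{1,(et/n)^n\}\le(et/n)^{s/2},$$
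and for $j\ge2$ use Lemma 3. For every $a\in\mathcal A$, we obtain
$$\|(\mathcal RX(a))_j\|_h\le\sup_{k\ne0}\frac{|E_j(k)|}{|k|^s}\le(e\tau_1/n)^{s/2}+12\delta+Ch.$$
The first term is at most $(e\mathcal T4^{m-1}/C_1)^{s/2}\varepsilon$, and the others are $O(\varepsilon^2)$. So (A3) holds for large $C_1$.

Finally, (8) and the bound on $q$ give $\log\kappa\le Cn\log(1/h)$. ∎

The lower bound also limits the samplers themselves. The velocity field below is a translate of the test field $V_t(x)=-x$ used by Zhang and Zhao.

**Corollary 5 (Guidance Cannot Correct a Biased Model).** *Let $m=1$, and suppose the initial state is observed to be zero on all of $\Omega_h$. Let $\mathcal L$ be a quadratic form that is $\varepsilon$-accurate with range $\varepsilon^{1/s}$. Take $V_t(x)=(1+t)J-x$, with $J$ from the proof of Theorem 4(a). For any prescribed grid, any prescribed sequence of steps (1) and (2), and any deterministic strengths $0\le\zeta_k\le1/L$,*
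$$\|\mathbb E\,x_1^{(N)}\|_h\ge7\varepsilon\qquad\text{whenever }N\le c\exp(c\,\varepsilon^{-2/s}).$$
*The true final state is zero, and every minimizer of the loss has $\|x_1\|_h\le\varepsilon$.*

*Proof.* Write $\nabla\mathcal L(x)=Hx$, where $0\preceq H\preceq LI$, and let $e_k=\mathbb Ex^{(k)}-t_kJ$. Then $e_0=0$ and
$$\mathbb E\tilde x=t_{k+1}J+(1-t_{k+1}+t_k)e_k,\qquad\mathbb E\hat x=J+t_ke_k.$$
Either step therefore has the form
$$e_{k+1}=(b_1I-b_2\zeta_kH)e_k-b_3\zeta_kHJ,\qquad b_1,b_2,b_3\in[0,1].$$
The matrix in parentheses has norm at most one. By Lemma 1,
$$\|e_N\|\le N\|HJ\|/L\le N\sqrt{2\mathcal L(J)/L}\le CN\varepsilon\eta.$$
Now use (7) and $\|J_1\|_h=8\varepsilon$. ∎

### 3.4 Many-Snapshot Analysis

Stripes give no useful bound once $m$ reaches order $\Lambda$, because there need not be a large gap between snapshots. We replace them by a solution adapted to all the snapshot times at once.

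**Lemma 6 (Hiding a Jump among Many Snapshots).** *Fix an integer $n\ge s$. For small $\omega>0$, any $m$ and any snapshot times, put*
$$A=m\exp\big(4\pi^2nm/\log(1/\omega)\big).$$
*There are $j_*<m$ and a complex, mean-zero, $2\pi$-periodic solution $w$ of the one-dimensional heat equation such that $\|w(0,\cdot)\|_s\le CA\omega^{-s/2}$ and*
$$\big|w(\tau_j,y)-\mathbf 1_{\{j>j_*\}}e^{-\tau_j+iy}\big|\le CA\omega^{n/2}\qquad(|y|\le\omega,\ 0\le j\le m).$$

*Proof.* **Step 1: choosing the gap.** Define
$$b(z)=\prod_{j=1}^m\frac{z-\sqrt{\tau_j}}{z+\sqrt{\tau_j}}.$$
In the measure $dr/r$, the interval $[\omega^{1/2},\omega^{1/4}]$ has length $H=\frac14\log(1/\omega)\ge1$. For every $t>0$,
$$\int_0^\infty\log\Big|\frac{r+t}{r-t}\Big|\frac{dr}r=\frac{\pi^2}2.$$
By Markov's inequality, the subset $G$ of this interval on which $|b(r)|\ge e^{-\pi^2m/H}$ has measure at least $H/2$.

Cut the interval into pieces of length at most one, and cut it also at the points $\sqrt{\tau_j}$. This can be done with at most $m+H+1\le3mH$ pieces. One piece meets $G$ in measure at least $1/(6m)$. Choose $r_1<r_2$ in $G$ and in the interior of that piece, with
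$$1/(7m)\le\log(r_2/r_1)\le1.$$
Put $r=\sqrt{r_1r_2}$, and let $j_*$ be the last index with $\tau_{j_*}<r^2$. For small $\omega$, we have $j_*<m$.

**Step 2: a holomorphic step function.** Let $M=n+2$ and
$$W(z)=b(rz)^nz^{2M}(1+z)^{-4M}.$$
On the right half-plane, $|W(z)|\le\min\{|z|^{2M},|z|^{-2M}\}$. Since $|b(z)|\ge|b(|z|)|$, we have $|1/W|\le CA/m$ on the circles $|z|=r_1/r$ and $|z|=r_2/r$.

The function $1/W$ has no pole between these circles. Its Laurent decomposition is $1/W=\Phi_0+\Phi_\infty$, with $\Phi_0$ holomorphic for $|z|<r_2/r$ and $\Phi_\infty$ holomorphic for $|z|>r_1/r$ and zero at infinity. Both circles lie at distance at least $c/m$ from the unit circle. Cauchy's formula therefore gives $|\Phi_0|\le CA$ for $|z|\le1$ and $|\Phi_\infty|\le CA$ for $|z|\ge1$.

The functions $W\Phi_\infty$ and $1-W\Phi_0$ agree on the annulus, so they define one holomorphic function on the right half-plane. Evaluating it at $z=\sqrt t$ gives a function $U$ on $\mathbb C\setminus(-\infty,0]$ with
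$$|U(t)|\le CA(1+|t|)^{-M},\qquad|U(t)-1|\le CA|t|^M.\tag{9}$$
For each $j\ge1$, the function $U-\mathbf 1_{\{j\le j_*\}}$ vanishes to order at least $n$ at $\tau_j/r^2$.

**Step 3: inverse Laplace transform.** Let $\gamma$ consist of the rays $\arg t=\pm3\pi/4$, oriented upward, and define
$$\phi(\lambda)=\frac1{2\pi i}\int_\gamma e^{\lambda t}U(t)\,dt.$$
This function is holomorphic for $|\arg\lambda|<\pi/4$. We claim that
$$|\phi(\lambda)|\le CA\min\{|\lambda|^n,|\lambda|^{-n-3}\}\qquad(|\arg\lambda|\le\pi/8).\tag{10}$$
In this sector, $\operatorname{Re}(\lambda t)\le-c|\lambda t|$ on $\gamma$. Since $\int_\gamma e^{\lambda t}dt=0$, we may replace $U$ by $U-1$, and (9) gives the bound $CA|\lambda|^{-n-3}$. Closing the contour to the right shows that $\int_\gamma t^kU\,dt=0$ for $k<n$. We may therefore replace $e^{\lambda t}$ by its Taylor remainder after $n$ terms, which is at most $|\lambda t|^n$. This gives the bound $CA|\lambda|^n$.

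By Fubini's theorem and Cauchy's formula, $\int_0^\infty e^{-t\lambda}\phi(\lambda)\,d\lambda=U(t)$ for $t>0$. Put $\psi(\xi)=r^2|\xi|\phi(r^2\xi^2)$. Differentiating in $t$, and using that $\psi$ is even, gives
$$\int_{\mathbb R}\psi(\xi)\xi^ke^{-\tau_j\xi^2}d\xi=\mathbf 1_{\{j\le j_*\}}\mathbf 1_{\{k=0\}},\qquad0\le k<2n.\tag{11}$$
For $j=0$, this follows from $U(t)=1+O(t^M)$, because (10) makes the Laplace transform $C^n$ up to $t=0$.

**Step 4: a heat solution on the line.** Define
$$F(\tau,y)=\int_{\mathbb R}\psi(\xi)e^{-\tau(1+\xi)^2+i(1+\xi)y}d\xi=e^{-\tau+iy}\int_{\mathbb R}\psi(\xi)e^{-\tau\xi^2}e^{\xi(iy-2\tau)}d\xi.$$
Expand the last exponential to degree $2n-1$. For $0\le\tau\le\mathcal T$, the remainder multiplied by $e^{-\tau\xi^2}$ is at most
$$C\big(|y\xi|^{2n}+|\tau\xi|^{2n}\big)e^{-\tau\xi^2/2}\le C\big(|y\xi|^{2n}+|\xi|^{-2n}\big).$$
By (10), $\int|\psi||\xi|^{\pm2n}d\xi\le CAr^{\mp2n}$. Thus (11) gives, for $|y|\le\omega$,
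$$\big|F(\tau_j,y)-\mathbf 1_{\{j\le j_*\}}e^{-\tau_j+iy}\big|\le CA\big((\omega/r)^{2n}+r^{2n}\big)\le CA\omega^{n/2}.\tag{12}$$

**Step 5: periodization.** For $|y|\ge1$, rotate each half-line of integration by $\pi/16$ toward $y\operatorname{Im}\xi>0$, continuing $\psi$ as $\pm r^2\xi\phi(r^2\xi^2)$. Throughout the swept sectors, $\operatorname{Re}(1+\xi)^2\ge-1$. So (10) justifies the rotation and gives
$$|F(\tau,y)|\le CAr^{2n+2}\int_0^\infty v^{2n+1}e^{-c|y|v}dv\le CA(r/|y|)^{2n+2}.\tag{13}$$
Poisson summation now yields
$$\sum_{l\in\mathbb Z}F(\tau,y+2\pi l)=\sum_{k\in\mathbb Z}\psi(k-1)e^{-\tau k^2+iky}.$$
Define
$$w(\tau,y)=e^{-\tau+iy}-\sum_{k\ne0}\psi(k-1)e^{-\tau k^2+iky}.$$
The required approximation follows from (12), (13) and $|\psi(-1)|\le CAr^{2n+2}$. Finally,
$$\|w(0,\cdot)\|_s\le1+CAr^2\sum_{l\ge1}l^{s+1}\min\{1,(rl)^{-2n-6}\}\le CAr^{-s}\le CA\omega^{-s/2}.\qquad∎$$

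**Theorem 7 (Threshold for Polynomial Conditioning).**

*(a) Fix $\alpha,B>0$. For either equation, suppose that an $\varepsilon$-accurate loss has range $\rho\le\varepsilon^\alpha$ and $\kappa\le\varepsilon^{-B}$. Then $m\ge c\log^2(1/\varepsilon)$, wherever the snapshots are placed.*

*(b) For the heat equation and $h\le\varepsilon^2$, there are snapshot times with $m\le C\log^2(1/\varepsilon)$ and a linear residual such that, for every sensor set, the loss is $\varepsilon$-accurate with range $h$ and $\kappa\le h^{-7}$.*

*Proof of (a).* Let $\theta=\min\{\alpha/2,1/(s+1)\}$ and $\omega=\varepsilon^\theta$. Fix $n\ge s$ with $\theta(n-1)\ge B+2$. Suppose that $m\le\theta\Lambda^2/(32\pi^2n)$. Then Lemma 6 has $A\le m\varepsilon^{-1/8}\le\varepsilon^{-1/4}$.

Choose $P=\lceil2\pi/\omega\rceil$ equally spaced points $z_l$ on the circle. Let $S_l$ consist of the grid points whose first coordinate is within $\omega$ of $z_l$. Since $\rho\le\omega/2$, every stencil lies in some $S_l$. With $\beta$ from Lemma 1, set
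$$a_l(y)=\beta\operatorname{Re}\big[e^{iz_l}w(0,y_1-z_l)\big].$$
Then $\|a_l\|_s\le C\varepsilon A\omega^{-(s+1)/2}\le C\varepsilon^{1/4}\le1$. Lemma 1 applies with $\eta=CA\omega^{n/2}$ and gives
$$\kappa\ge\frac{c\,\omega^{1-n}}{mA^2}\ge c\,\varepsilon^{-B-3/2}\Lambda^{-2}>\varepsilon^{-B},$$
a contradiction.

*Proof of (b).* Let $d=\lceil2\log_2(1/\varepsilon)\rceil$. Take the breakpoints $\mathcal T,\frac23\mathcal T,(\frac23)^2\mathcal T,\dots$, stopping at the first one, $\sigma_1$, that is at most $\varepsilon^4$. Use polynomials of degree one on $[0,\sigma_1]$ and of degree $d$ on the other intervals. Their equally spaced interpolation nodes, including the endpoints, are the snapshot times. Thus $m=O(\Lambda^2)$.

Let $v(\tau)$ be the continuous piecewise polynomial that interpolates a state $x$. Let $\Pi$ be the $L^2(0,\mathcal T)$ projection onto discontinuous piecewise polynomials of one degree lower, a space of dimension $m$. Define
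$$\mathcal Rx=\Pi(v'-\Delta_hv),$$
measured in the space-time $L^2$ norm. This residual has range $h$.

Pairing with $v'$ gives
$$\|v'\|^2+\tfrac12\langle-\Delta_hx_m,x_m\rangle_h-\tfrac12\langle-\Delta_hx_0,x_0\rangle_h=\langle\mathcal Rx,v'\rangle.$$
Hence $\|v'\|^2\le\|\mathcal Rx\|^2+8h^{-2}\|x_0\|_h^2$. Since $\|x_j\|_h\le\|x_0\|_h+\sqrt{\mathcal T}\|v'\|$, Lemma 2 applies with $\zeta_{\rm obs}=h^{-2}$ and $\Gamma^2=Cm$. If $\mathcal Rx=0$, pairing with $\Pi v$ gives $\|x_m\|_h\le\|x_0\|_h$, which proves (A4).

For consistency, let $f(\tau)=e^{-\lambda\tau}$ with $\lambda=|k|^2$, and let $\tilde f$ be its interpolant. On the first interval, $|\tilde f'+\lambda_h\tilde f|\le2\lambda$. On any other interval $[\sigma,3\sigma/2]$,
$$|f^{(d+1)}|\le\min\{(d+1)!\,\sigma^{-d-1},\ \lambda\,d!\,\sigma^{-d}\}.$$
By Rolle's theorem, $\tilde f'$ interpolates $f'$ at $d$ points. The interpolation remainder formula therefore gives $|\tilde f-f|\le2^{-d}$ and $|\tilde f'-f'|\le\lambda2^{-d}$. By (8),
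$$\|f'+\lambda_hf\|_{L^2}\le(\lambda-\lambda_h)/\sqrt{2\lambda}\le h\lambda.$$
Together these bounds give $\|\tilde f'+\lambda_h\tilde f\|_{L^2}\le C\varepsilon^2|k|^2$. Summing over Fourier modes yields $\|\mathcal RX(a)\|^2\le C\varepsilon^4\le\mu\varepsilon^2$, which is (A3).

Finally, the Lebesgue constant of $d+1$ equally spaced nodes is at most $2^d$. Markov's polynomial inequality then gives
$$\|\mathcal R\|\le C2^d(d^2/\sigma_1+h^{-2})\le C\Lambda^2\varepsilon^{-2}h^{-2}.$$
Thus $\kappa\le C\Lambda^6\varepsilon^{-4}h^{-4}\le h^{-7}$. ∎

## 4 Discussion

### 4.1 Impact of Observations and Nonlocal Advection

The lower bounds hold for every sensor set and every guidance weight. They also hold for the inverse problem. If the sensors read the final state of the datum $\beta\cos y_1$, then $J$ again has zero observation loss, and Lemma 1 is unchanged.

The proofs use (A1) only on states that depend on $y_1$ alone. They therefore cover Navier–Stokes residuals that compute the advecting velocity nonlocally, because the advection term vanishes on those states.

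### 4.2 Scope of the Bounds

The results concern what a local physics loss can certify or correct, in the worst case over $\mathcal A$ and as $\varepsilon\to0$. A well-trained flow may supply the dynamics by itself, so they do not contradict the FM4PDE experiments. A nonlocal loss such as $\|x_1-e^{\mathcal T\Delta_h}x_0\|_h^2$ also avoids them, at the cost of a forward solve per evaluation.

The matching constructions are proved only for the heat equation. Without (A3), Appendix A gives a weaker, superpolynomial bound for constant-coefficient endpoint residuals. We make no claim about other losses that violate (A3).

## 5 Conclusion

When an evolution is stored by its endpoints, no consistent local residual gives the loss-based theory of FM4PDE a polynomial condition number. Each well-placed snapshot lowers the exponent by an amount that is determined exactly for the heat equation, and polynomial conditioning begins at order $\log^2(1/\varepsilon)$ snapshots. At that point, (5) converts a small guidance loss into a small reconstruction error for the fully observed forward problem. Matching constructions for nonlinear equations remain open.

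## Appendix A. Lower Bound without Consistency

A residual can have accurate zeros and still be large on true states. For constant-coefficient stencils, this does not restore polynomial conditioning.

**Proposition 8.** *Fix $\alpha,B>0$. Consider the heat equation with $m=1$ and $\varepsilon^B\le h\le\varepsilon^\alpha$. Let $\mathsf p,\mathsf q$ be real convolution operators of range at most $\varepsilon^\alpha$, with $\mathsf q$ invertible. Suppose that $\|\mathsf q^{-1}\mathsf pa-u(\mathcal T)\|_h\le\varepsilon$ for all $a\in\mathcal A$. Then the loss $\zeta_{\rm obs}\|x_0\|_h^2+\|\mathsf qx_1-\mathsf px_0\|_h^2$ has $\kappa>\varepsilon^{-B}$.*

*Proof.* Suppose that $\kappa\le\varepsilon^{-B}$. Rescale the loss so that the least singular value of $\mathsf q$ is one. The loss is a positive definite quadratic form, so $\mu\le2$ and $\|\mathsf p\|,\|\mathsf q\|\le\sqrt\kappa$.

Let $p(k),q(k)$ be the symbols at frequency $(k,0)$. Each convolution kernel has at most $Ch^{-2}$ coefficients, each bounded by $\sqrt\kappa$. The $n$th finite differences of $p$ and $q$ are therefore at most $Ch^{-2}\sqrt\kappa\,\varepsilon^{\alpha n}$. Fix $n$ so large that this is at most $\varepsilon$.

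Let $k_0=\lceil\sqrt{\Lambda/\mathcal T}\rceil$, and consider the window $1\le k\le k_0+n$. Testing with $a=k^{-s}\cos ky_1$ gives
$$|p(k)/q(k)-e^{-\mathcal Tk^2}|\le2\varepsilon k^s.\tag{14}$$
By summing $n$ times, any sequence on this window is bounded by $Ck_0^n(D_0+D_n)$. Here $D_n$ bounds its $n$th differences, and $D_0$ bounds either its first $n$ values or its last $n$ values.

Put $M=\max_{1\le k\le n}|q(k)|\ge1$. Then $|q|\le Ck_0^nM$ on the window. By (14), $|p|\le C\varepsilon k_0^{n+s}M$ at the last $n$ points, so $|p|\le C\varepsilon k_0^{2n+s}M$ on the whole window. But (14) also gives $\max_{1\le k\le n}|p(k)|\ge\frac12e^{-\mathcal Tn^2}M$. These bounds are incompatible for small $\varepsilon$. ∎
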